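# Rotary Self-Attention from Random Tokens: Sharp Collapse Thresholds and Fractional Twisted States at Infinite Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without positional encoding, normalized self-attention with identity weights sends almost every input to a single point. We determine what it does to a long random input when queries and keys carry rotary position embeddings (RoPE) and values do not. The tokens lie on the circle, or on any number of separately normalized rotary planes, and the rotary phases equidistribute. There are critical inverse temperatures $\beta_k$, defined by the Bessel equation $(k+1)I_k=kI_{k-1}$, with $\beta_1\approx1.159$ and $k^2<\beta_k<k^2+3/4$. Below $\beta_1$, independent uniform tokens collapse with high probability. Between $\beta_k$ and $\beta_{k+1}$ they converge instead to a stable, uniformly spread equilibrium, and the infinite-depth network acts as an explicit quantizer with $k+1$ levels per plane. A common bias in the input restores collapse at a sharp polynomial scale. The proof follows the particles along an exactly solvable connecting orbit and then applies a stability estimate that is uniform in both context length and depth.

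## 1 Introduction

When depth is treated as time, a stack of normalized attention layers becomes a system of interacting particles on a sphere [3]. The basic theorem about this system is a collapse theorem. With identity weights, almost every input converges to one point, for every dimension, temperature and context length [4, 5, 6]. Clusters do form from random input, but they are transient [7].

RoPE [2] rotates each query and key through an angle proportional to its position. Ye [1] formulated the resulting flow and showed that the usual energy is no longer monotone. That paper proved convergence to consensus from restricted geometric regions and found a twisted branch of equilibria, which is unstable. It left open what happens to a typical input, and hence whether the collapse theorem survives RoPE.

We answer this question for random input on the circle and on products of circles. The starting point is that a token has two angles: a value phase $\theta$ and a rotated attention phase $\phi$. In a long random context they are asymptotically independent. Alignment of the combination $\theta+k\phi$ then reinforces itself at rate
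$$\lambda_k=\frac{(k+1)I_k(\beta)}{2I_0(\beta)} .$$
The Bessel ratio measures how well the softmax resolves the $k$th harmonic. The factor $k+1$ appears because moving $\theta$ also moves $\phi$. Consensus is the mode $k=0$, and it is the fastest mode only for small $\beta$.

Our results are as follows.

1. We find the infinite-depth phase diagram (Theorem 4.2). Uniform tokens collapse for $\beta<\beta_1$ and do not collapse for any noncritical $\beta>\beta_1$. We also find the exact order of the input bias that restores collapse.
2. In the non-collapsed phase we compute the input–output map. Up to a vanishing average error, each token is rounded to the nearest point of a position-dependent grid. About $\frac12\log_2\beta$ bits per token and plane survive at all depths.
3. We construct the *fractional twisted states* that describe these limits, solve the orbit joining them to the uniform state, and compute their spectrum (Section 5).
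4. We prove that the selected state is nonlinearly stable with constants independent of the number of tokens (Theorem 6.1). A small fraction of the tokens may be placed arbitrarily, and no energy is used.

With one plane, the model is exactly the circle flow of [1]. With several planes, each plane is normalized separately, which differs from normalizing the whole vector. Section 7 discusses that distinction.

## 2 Related work and contribution boundary

**Clustering and metastability.** Almost-sure collapse without positions is proved in [4, 5] for spheres of dimension at least two and in [6] for the circle. The work closest to ours in method is that of Bruno, Pasqualotto and Agazzi [7]. They start from uniform tokens, identify the fastest Fourier mode, and follow it for a time of order $\log n$ with approximate solutions in the style of Grenier [8]. We borrow that strategy for the escape from the uniform state. In [7], convergence of the nonlinear phase to the expected clusters is an assumption, and the clusters later merge. Here the nonlinear phase is solved and its outcome is permanent.

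**Positional encoding.** Imaizumi, Koyama, Isobe and Hayashi [9] obtain spread-out energy maximizers for a RoPE-type gradient flow. Taking the gradient rotates the values as well, so their maximizer is consensus in the rotated frame. We keep the values unrotated, as in [1, 2]. That configuration is then the unstable twisted branch of [1]. Attention with one normalized phase per plane appears, in a causal and trainable form, in Nunley's architecture [10].

| Work | Model | Conclusion | Boundary relative to this paper |
|---|---|---|---|
| [6] | Circle, no positions | Collapse for all $\beta\ge0$ | No rotary phases |
| [7] | No positions, random input | Transient mode selection | Times of order $\log n$ |
| [9] | Rotated scores and values | Spread-out energy maximizers | Different value path |
| [1] | Rotated scores only | Regional consensus, unstable twisted branch | Typical input not treated |
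| This paper | Rotated scores only, circle or torus | Limit of random input as $t\to\infty$ | Sharp thresholds and explicit output |

**Oscillator methods.** The Möbius solution of the identical Kuramoto model is classical [11, 12, 13]. Wiley, Strogatz and Girvan [14] expressed the stability of twisted states on a fixed ring network through second differences of Fourier coefficients, and our one-plane spectrum has the same form. States that lock two angles together also occur as phase waves of swarmalators [15]. Bessel-ratio bounds like those in Appendix A are classical too [16]. We claim none of these tools. To our knowledge, the new results are the selection theorem at infinite depth and the uniform stability estimate behind it.

## 3 RoPE self-attention with random input

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and fix $r\ge1$ and $\beta>0$. Token $i\in\{1,\dots,n\}$ has a unit vector in each of $r$ rotary planes, with phases $\theta_i\in\mathbb T^r$. Given its position $p_i$ and the frequencies $\omega\in\mathbb R^r$, put $\alpha_i=p_i\omega$ and $\phi_i=\theta_i+\alpha_i$. The flow is
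$$\dot\theta_i=F_i(\theta):=\frac{\sum_j w(\phi_j-\phi_i)\sin(\theta_j-\theta_i)}{\sum_j w(\phi_j-\phi_i)},\qquad w(\phi)=\prod_{\ell=1}^r\frac{e^{\beta\cos\phi_\ell}}{I_0(\beta)}. \tag{3.1}$$
The sine acts coordinatewise, and $I_m$ is the modified Bessel function. We call an equilibrium *stable* if all eigenvalues of its Jacobian have negative real part, apart from the $r$ zeros forced by global rotation.

**Positions.** We assume that, for each fixed $q\in\mathbb Z^r\setminus\{0\}$,
$$S_n(q):=\frac1n\sum_j e^{\mathrm i q\cdot\alpha_j}=O(n^{-1/2}). \tag{3.2}$$
No uniformity in $q$ is required. For $p_j=j$, the condition holds whenever $\omega_1,\dots,\omega_r,2\pi$ are rationally independent. Examples are the standard frequency $\omega=1$ on the circle and, for every $r$, the frequencies $\omega_\ell=500000^{-(\ell-1)/r}$. The latter qualify because $x^r-500000$ is irreducible and $\pi$ is transcendental. Condition (3.2) also holds on the resonant rings $\omega=2\pi m/n$ of [1] when $n/\gcd(m,n)\to\infty$.

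**Input.** The phases $\theta_{i\ell}(0)$ are independent, with density
$$\frac{1-\varepsilon^2}{2\pi\,|1-\varepsilon e^{\mathrm i\theta}|^2},\qquad \varepsilon=\varepsilon_n\in[0,\tfrac12]. \tag{3.3}$$
The bias is $\varepsilon=\mathbb E e^{\mathrm i\theta}$, and $\varepsilon=0$ gives uniform tokens. "With high probability" refers to $n\to\infty$ with $\beta$ and $r$ fixed. The limit $t\to\infty$ is taken first.

**Notation.** Write $z=(\theta,\phi)\in\mathbb T^{2r}$ and $f(z)=w(\phi)\sin\theta$. For a probability measure $\mu$ on $\mathbb T^{2r}$, set
$$N[\mu](z)=\int f(z'-z)\,d\mu(z'),\qquad Z[\mu](z)=\int w(\phi'-\phi)\,d\mu(z'),\qquad v[\mu]=\frac{N[\mu]}{Z[\mu]} .$$
Then $F_i=v[\mu](z_i)$, where $\mu=\mu(t)$ is the empirical measure of the points $z_i=(\theta_i,\phi_i)$. Moving a token shifts both of its angles, so the relevant derivative is $\mathcal D=\partial_\theta+\partial_\phi$.

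We write $\sigma$ for the uniform measure on $\mathbb T^{2r}$, $|\cdot|$ for the $\ell^1$ norm, and $W_1$ for the corresponding Wasserstein distance. For $m\in\mathbb Z$ and $q\in\mathbb Z^r$, let
$$b_m=\frac{I_m(\beta)}{I_0(\beta)},\qquad B_q=\prod_\ell b_{q_\ell},\qquad \lambda_m=\frac{(m+1)b_m}{2}.$$
The $b_m$ are positive and even in $m$. They decrease strictly, and superexponentially, in $|m|$.

## 4 The infinite-depth phase diagram

**Proposition 4.1 (Critical temperatures).** For each $k\ge1$, the equation $(k+1)I_k(\beta)=kI_{k-1}(\beta)$ has a unique positive root $\beta_k$, and
$$k^2<\beta_k<k^2+\tfrac34 .$$
Put $\beta_0=0$. If $k\ge0$ and $\beta_k<\beta<\beta_{k+1}$, then $\lambda_k>\lambda_m$ for every integer $m\ne k$.

For the rest of the paper, $\beta_k<\beta<\beta_{k+1}$. For $c\in\mathbb T^r$, define the grid
$$\Gamma_i(c)=\{\theta\in\mathbb T^r:(k+1)\theta+k\alpha_i=c\}.$$
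It has $k+1$ equally spaced points in each plane. Let $Q_i^c$ denote rounding to its nearest point.

**Theorem 4.2 (Collapse or quantization).** Assume (3.2) and (3.3), and set
$$a=\frac{\lambda_0}{2\lambda_k}=\frac{I_0(\beta)}{2(k+1)I_k(\beta)} .$$

**(i)** If $k=0$, or if $n^a\varepsilon_n\to\infty$, then with high probability all tokens converge to a common point.

**(ii)** If $k\ge1$ and $n^a\varepsilon_n\to0$, then with high probability $\theta(t)$ converges to a stable equilibrium $\theta^\infty$ that is not consensus. The empirical law of the $\theta_i^\infty$ converges in probability to the uniform law on $\mathbb T^r$. With
$$c_\ell=\arg\sum_{j}e^{\mathrm i((k+1)\theta_{j\ell}(0)+k\alpha_{j\ell})},$$
we have, in probability,
$$\max_i\operatorname{dist}\big(\theta_i^\infty,\Gamma_i(c)\big)\to0,\qquad \frac1n\sum_i\operatorname{dist}\big(\theta_i^\infty,Q_i^c\theta_i(0)\big)\to0. \tag{4.1}$$

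**(iii)** In case (ii), the transition takes place in a bounded window around $t_n=(\log n)/(2\lambda_k)$. For any $s_n\to\infty$, in probability,
$$\sup_{t\le t_n-s_n}\max_i\operatorname{dist}\big(\theta_i(t),\theta_i(0)\big)\to0,\qquad \sup_{t\ge t_n+s_n}\frac1n\sum_i\operatorname{dist}\big(\theta_i(t),Q_i^c\theta_i(0)\big)\to0 .$$

The proof is in Appendix C. The thresholds depend neither on the frequencies nor on the number of planes.

For example, take the circle with $\omega=1$, $p_j=j$ and $\beta=2$. Uniform tokens converge to $\theta_j\approx(c-j)/2$ modulo $\pi$, and almost all of them end at the nearer of their two allowed points. Without RoPE, the same input collapses almost surely [6, Corollary 2.5].

In general, the output reveals which of the $(k+1)^r$ grid cells contained the input, for all but $o(n)$ tokens.

## 5 Fractional twisted states

For an integer $\kappa\ge0$, put $\psi=\theta+\kappa\phi$. The *fractional twisted state* $\mu^{\kappa,c}$ is the law under which $\phi$ is uniform and $\psi=c$. On its support, $\theta$ has slope $-\kappa/(\kappa+1)$ as a multivalued function of $\alpha$. Thus $\kappa=0$ is consensus, and the branch $\theta=c-\alpha$ of [1] is the formal limit $\kappa\to\infty$.

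### 5.1 An exact connecting orbit

For $\zeta$ in the open unit polydisc of $\mathbb C^r$, define
$$X^\kappa_\zeta(z)_\ell=\frac{2}{\kappa+1}\arg\big(1+\zeta_\ell e^{-\mathrm i\psi_\ell}\big),\qquad \Phi^\kappa_\zeta(z)=\big(\theta+X^\kappa_\zeta,\ \phi+X^\kappa_\zeta\big),\qquad \mu^\kappa_\zeta=(\Phi_\zeta^\kappa)_\#\sigma .$$

**Proposition 5.1 (Connecting orbit).** We have
$$Z[\mu^\kappa_\zeta]=1,\qquad v[\mu^\kappa_\zeta]_\ell=b_\kappa\operatorname{Im}\big(\zeta_\ell e^{-\mathrm i\psi_\ell}\big). \tag{5.1}$$
The same formulas hold for $\mu^{\kappa,c}$ with $\zeta_\ell=e^{\mathrm ic_\ell}$. If
$$\dot\zeta_\ell=\lambda_\kappa\zeta_\ell(1-|\zeta_\ell|^2), \tag{5.2}$$
then $\frac{d}{dt}X^\kappa_\zeta=v[\mu_\zeta^\kappa]\circ\Phi^\kappa_\zeta$. As all $|\zeta_\ell|\to1$ with $\arg\zeta_\ell=c_\ell$, we have $\mu^\kappa_\zeta\to\mu^{\kappa,c}$ and
$$X^\kappa_\zeta(z)_\ell\to-\frac{\psi_\ell-c_\ell}{\kappa+1},\quad\text{locally uniformly for }\psi_\ell-c_\ell\in(-\pi,\pi). \tag{5.3}$$

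For $\kappa=k$, the limiting displacement (5.3) is the rounding in Theorem 4.2.

### 5.2 Linear spectrum

Let $H(\varphi)=\mathcal Df(-\kappa\varphi,\varphi)=\sum_q\widehat H(q)e^{\mathrm iq\cdot\varphi}$, an $r\times r$ matrix. The linearization at $\mu^{\kappa,c}$ acts on the Fourier mode $q$ through
$$J_q=\widehat H(q)-2\lambda_\kappa I .$$

**Proposition 5.2 (The fastest mode ends in a stable state).** Let $\kappa\in\{0,k\}$. For $q\neq0$, all eigenvalues of $J_q$ are negative, and
$$\sup_{q\ne0}\int_0^\infty\|e^{tJ_q}\|\,dt<\infty .$$
For $r=1$, one has $J_q=\lambda_{\kappa+q}+\lambda_{\kappa-q}-2\lambda_\kappa$.

On the circle, then, the inequality that selects the mode $k$ also makes its endpoint stable. Several planes require an additional Bessel inequality. Appendix A proves Propositions 4.1, 5.1 and 5.2.

## 6 Stability uniform in context length and depth

A random input leaves a few tokens near the boundaries between grid cells. These may move a macroscopic distance at very late times. The next theorem controls their effect.

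**Theorem 6.1 (Uniform stability).** Let $\kappa\in\{0,k\}$. There are $\rho_0,C>0$, depending only on $\beta$ and $r$, with the following property. For any $n$, any positions and any $c$, suppose that $\rho:=W_1(\mu(0),\mu^{\kappa,c})\le\rho_0$. Then:

**(a)** The solution converges to an equilibrium $\theta^\infty$, and
$$\frac1n\sum_i\int_0^\infty|\dot\theta_i|\,dt\le C\rho .$$

**(b)** Outside a Lebesgue-null set of initial data, $\theta^\infty$ is stable and
$$\max_i\operatorname{dist}\big((\kappa+1)\theta_i^\infty+\kappa\alpha_i,\ c\big)\le C\rho .$$
If $\kappa=0$, this limit is consensus.

**(c)** If $(\kappa+1)\theta_i(0)+\kappa\alpha_i=c$ for all $i$, then (b) holds with no exceptional set, and $\max_i\operatorname{dist}(\theta_i^\infty,\theta_i(0))\le C\rho$.

**Corollary 6.2 (Exponentially many attractors).** Under (3.2), for $k\ge1$ the flow has at least $(1-o(1))(k+1)^{r(n-1)}$ stable equilibria that are distinct modulo global rotation.

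The theorem is proved in Appendix B and the corollary at the end of Appendix C.

## 7 Limitations and open problems

We do not treat joint normalization on $\mathbb S^{d-1}$ for $d\ge4$, and the answer there may differ. Indeed, a non-consensus circle equilibrium becomes unstable when it is placed in one plane of a larger sphere. If $A$ is its attention matrix, the transverse linearization is $A-\operatorname{diag}(\sum_jA_{ij}\cos(\theta_j-\theta_i))$. This matrix has positive off-diagonal entries and positive row sums, hence a positive eigenvalue.

Theorem 4.2 concerns contexts that are long compared with every rotary period, and it gives no rate in $n$. Condition (3.2) excludes rings of fixed period. It also excludes rationally related frequencies, such as base $10^4$ with even $r$. The critical cases $\beta=\beta_k$ and, for $k\ge1$, $\varepsilon_n\asymp n^{-a}$ remain open, since two modes then reach order one together. Other input laws, causal masks and learned weights are not covered.

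## 8 Conclusion

On the circle and on products of circles, rotating queries and keys changes the typical long-time behavior of attention. Consensus remains stable, but uniform random input misses it at every noncritical $\beta>\beta_1$. The fastest linear mode decides the outcome for all time, and the network keeps a quantized copy of its input with roughly $\sqrt\beta$ levels per plane.

## Appendix A. Spectral and twisted-state proofs

### A.1 Critical temperatures

*Proof of Proposition 4.1.* For $m\ge1$ and $x>0$, put $y_m(x)=xI_m'(x)/I_m(x)>0$. The Bessel equation and recurrences give
$$xy_m'=x^2+m^2-y_m^2,\qquad xI_{m\mp1}=(y_m\pm m)I_m. \tag{A.1}$$
We claim that $0<y_m'<1$, or equivalently
$$x^2-x+m^2<y_m^2<x^2+m^2. \tag{A.2}$$
This holds near zero, where $y_m=m+x^2/(2m+2)+O(x^4)$. Differentiating (A.1) gives $xy_m''=2x-(2y_m+1)y_m'$. At a first zero of $y_m'$ we would have $y_m''>0$, which is impossible. At a first point with $y_m'=1$ we would have $y_m^2=x^2-x+m^2>(x-\frac12)^2$. Then $y_m''<0$, which is also impossible. This proves the claim.

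For $x>1$, (A.1) and (A.2) give
$$\frac{I_m}{I_{m+1}}<\frac{x}{\sqrt{x^2-x+m^2}-m}=\sqrt{\frac{x}{x-1}}\,\exp\Big(\operatorname{arsinh}\frac{m}{\sqrt{x^2-x}}\Big).$$
Therefore
$$\log\frac{I_m(x)}{I_{m+1}(x)}<\frac{m+1/2}{x-1}. \tag{A.3}$$

By (A.1), $(m+1)I_m-mI_{m-1}$ has the sign of $\frac{m+1}{m}x-m-y_m(x)$. This function has derivative greater than $1/m$. It is negative at $x=m^2$, because (A.2) gives $y_m(m^2)>m^2$. So it has a unique zero $\beta_m$, and $\beta_m>m^2$.

For $m\ge2$, (A.3) at $x=\beta_m$ gives
$$\frac1{m+1/2}<\log\frac{m+1}{m}<\frac{m-1/2}{\beta_m-1},$$
so $\beta_m<m^2+\frac34$. For $m=1$, the relation $2\beta_1-1=y_1(\beta_1)<\sqrt{\beta_1^2+1}$ gives $\beta_1<\frac43$.

The $\beta_m$ are thus increasing, and $\lambda_m-\lambda_{m-1}$ has the sign of $\beta-\beta_m$. Since $\lambda_m\le0$ for $m<0$, the last assertion follows. ∎

### A.2 The connecting orbit

Let $\chi_{\ell q}(z)=e^{\mathrm i(\theta_\ell+q\cdot\phi)}$, and let $e_\ell$ be the standard basis vectors. From $w=\sum_qB_qe^{\mathrm iq\cdot\phi}$ we obtain
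$$f_\ell=\operatorname{Im}\sum_qB_q\chi_{\ell q},\qquad N[\mu]_\ell=\operatorname{Im}\sum_qB_q\Big(\int\chi_{\ell q}\,d\mu\Big)\overline{\chi_{\ell q}}, \tag{A.4}$$
$$(\mathcal Df)_{\ell\ell'}=\sum_qB_q(\delta_{\ell\ell'}+q_{\ell'})\cos(\theta_\ell+q\cdot\phi). \tag{A.5}$$

*Proof of Proposition 5.1.* Under $\sigma$, the variables $\psi$ and $\phi$ are independent and uniform. The map $\Phi_\zeta^\kappa$ sends $\psi$ to $\psi^+$, where
$$e^{\mathrm i\psi_\ell^+}=\frac{e^{\mathrm i\psi_\ell}+\zeta_\ell}{1+\bar\zeta_\ell e^{\mathrm i\psi_\ell}},$$
and it shifts $\phi$ by a function of $\psi$. Under $\mu^\kappa_\zeta$, therefore, $\phi$ is still uniform and independent of $\psi$, while $e^{\mathrm i\psi_\ell}$ has the Poisson law with mean $\zeta_\ell$.

It follows that $Z=1$. Since $\chi_{\ell q}=e^{\mathrm i\psi_\ell}e^{\mathrm i(q-\kappa e_\ell)\cdot\phi}$, its integral is $\zeta_\ell$ for $q=\kappa e_\ell$ and zero otherwise. Now (A.4) gives (5.1). The same argument applies to $\mu^{\kappa,c}$.

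Equation (5.2) preserves $\arg\zeta_\ell$, so after shifting $\psi_\ell$ we may take $\zeta_\ell=s\ge0$. Then
$$\partial_s\psi^+_\ell=\frac{-2\sin\psi_\ell}{|1+se^{\mathrm i\psi_\ell}|^2}=\frac{-2\sin\psi^+_\ell}{1-s^2}.$$
Along (5.2), this gives $\dot X_\ell=\dot\psi_\ell^+/(\kappa+1)=-b_\kappa s\sin\psi_\ell^+$, as required.

Finally, $2\arg(1+e^{-\mathrm ix})=-x$ for $|x|<\pi$, which gives (5.3). The Poisson laws concentrate at $e^{\mathrm ic_\ell}$, which gives convergence of the measures. ∎

### A.3 The spectrum of the endpoint

**Lemma A.1.** If $k\ge1$ and $\beta>k^2$, then $b_1(b_{k-m}+b_{k+m})<2b_k$ for all $m\in\mathbb Z$.

*Proof.* Put $s_m=b_{k-m}+b_{k+m}$, which is even in $m$. The recurrence $b_{m-1}-b_{m+1}=2mb_m/\beta$ gives
$$s_{m-1}-s_{m+1}=\frac2\beta\big[(k+m)b_{k+m}-(k-m)b_{k-m}\big].$$
We check that the bracket is positive for every $m\ge1$. This is clear for $m\ge k$. For $m=1$, it equals $2b_k(y_k(\beta)-k^2)/\beta$, and $y_k(\beta)>y_k(k^2)>k^2$. For $2\le m<k$, summing (A.3) gives
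$$\log\frac{b_{k-m}}{b_{k+m}}<\frac{2mk}{k^2-1}\le\frac{2m}{k}\Big(1+\frac{m^2}{3k^2}\Big)<\log\frac{k+m}{k-m}.$$

Hence $s_m\le\max(s_0,s_1)=2b_k\max(1,y_k(\beta)/\beta)$. By (A.2),
$$y_k(\beta)<\sqrt{\beta^2+\beta}<\beta+\tfrac12<y_1(\beta)+1=\beta/b_1 .$$
Together with $b_1<1$, this proves the lemma. ∎

*Proof of Proposition 5.2.* Substituting $(\theta,\phi)=(-\kappa\varphi,\varphi)$ in (A.5) gives $J_q=\operatorname{diag}(d)-\tau q^\top$, where
$$d_\ell=\frac{\kappa+1}{2}\Big[(b_{\kappa-q_\ell}+b_{\kappa+q_\ell})\prod_{\ell'\ne\ell}b_{q_{\ell'}}-2b_\kappa\Big],\qquad \tau_\ell=\frac{b_{\kappa-q_\ell}-b_{\kappa+q_\ell}}{2}\prod_{\ell'\ne\ell}b_{q_{\ell'}} .$$
For $r=1$ this is the stated formula. For $\kappa=0$ it is $(B_q-1)I$, which is negative for $q\ne0$.

Let $\kappa=k\ge1$ and $q\neq0$. An index with $q_\ell=0$ decouples and has eigenvalue $2\lambda_k(B_q-1)<0$. If $q$ has exactly one nonzero entry $q_\ell$, the remaining eigenvalue is $\lambda_{k+q_\ell}+\lambda_{k-q_\ell}-2\lambda_k$. This is negative by Proposition 4.1.

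If $q$ has at least two nonzero entries, every product above is at most $b_1$. Lemma A.1 then gives $d_\ell<0$ for all $\ell$. On the support of $q$ we have $q_\ell/\tau_\ell>0$, and
$$\operatorname{diag}(q_\ell/\tau_\ell)\,J_q=\operatorname{diag}(d_\ell q_\ell/\tau_\ell)-qq^\top$$
is symmetric and negative definite. So this block also has negative eigenvalues.

The uniform integral bound follows because $J_q\to-2\lambda_\kappa I$ as $|q|\to\infty$. ∎

## Appendix B. Proof of the uniform stability estimate

Write $b=b_\kappa$, $\lambda=\lambda_\kappa$ and $\mu_*=\mu^{\kappa,c}$. After a global rotation, $c=0$. Put $\psi_i=\theta_i+\kappa\phi_i$, with coordinates in $(-\pi,\pi]$.

We fix a small $\delta>0$ first and choose $\rho_0$ afterwards. Constants in $C$ and $O(\cdot)$ depend only on $\beta$ and $r$, while $C_\delta$ may also depend on $\delta$.

### B.1 The variational equation

The Jacobian of (3.1) is
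$$(DF(\theta)u)_i=\mathcal Dv[\mu](z_i)\,u_i+\frac1n\sum_jK(z_i,z_j)u_j, \tag{B.1}$$
$$K(z,z')=\frac{\mathcal Df(z'-z)-v[\mu](z)\nabla w(\phi'-\phi)^\top}{Z[\mu](z)} .$$
The kernel $K$ is uniformly bounded, since $Z\ge\min w>0$. With $Z_i=Z[\mu](z_i)$, oddness of $f$ gives
$$\sum_iZ_iF_i=0. \tag{B.2}$$
By (5.1) and the smoothness of $f$ and $w$,
$$\|Z[\mu]-1\|_{C^1}+\|v[\mu]+b\sin\psi\|_{C^1}\le C\,W_1(\mu,\mu_*). \tag{B.3}$$
So whenever $W_1(\mu,\mu_*)\le\delta^2$, any solution of $\dot u=DF(\theta(t))u$ satisfies
$$\dot u_{i\ell}=-2\lambda\cos\psi_{i\ell}\;u_{i\ell}+O\Big(\delta^2|u_i|+\frac1n\sum_j|u_j|\Big). \tag{B.4}$$

**Lemma B.1 (The aligned tokens).** Let $\theta(t)$ solve (3.1) on $[0,T]$ with $W_1(\mu(t),\mu_*)\le\delta^2$. Let $G$ be a fixed set of at least $(1-\delta)n$ tokens such that $|\psi_{i\ell}(t)|\le\delta$ for all $i\in G$, all $\ell$ and all $t\le T$. Suppose that $\dot u=DF(\theta(t))u$ and $\sum_iZ_iu_i=0$ on $[0,T]$. Put
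$$g=\frac1n\sum_{i\in G}|u_i|,\qquad h=\frac1n\sum_{i\notin G}|u_i| .$$
If $\delta$ is small, then
$$\int_0^Tg\le C\Big(g(0)+\int_0^Th\Big).$$

*Proof.* Put $E=\delta g+h$ and $U_q=\frac1n\sum_{i\in G}e^{\mathrm iq\cdot\phi_i}u_i$. Then $|U_q|\le g$. The constraint and (B.3) give $|U_0|\le CE$.

For $i,j\in G$ we have $v[\mu](z_i)=O(\delta)$ and $K(z_i,z_j)=H(\phi_j-\phi_i)+O(\delta)$. Hence, for $i\in G$,
$$\dot u_i=-2\lambda u_i+\sum_{q\ne0}e^{-\mathrm iq\cdot\phi_i}\widehat H(q)U_q+O(\delta|u_i|+E). \tag{B.5}$$
We also have $\dot\phi_i=O(\delta)$ on $G$. Since $\phi$ is uniform under $\mu_*$,
$$\frac1n\sum_{i\in G}e^{\mathrm iq\cdot\phi_i}=\mathbf 1_{q=0}+O\big((1+|q|)\delta\big).$$
Differentiate $U_q$, and use these facts and the rapid decay of $\widehat H$. For $q\ne0$ the result is
$$\dot U_q=J_qU_q+O\big((1+|q|)E\big).$$
Variation of constants and Proposition 5.2 give
$$\int_0^T|U_q|\le Cg(0)+C(1+|q|)\int_0^TE .$$
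Now apply variation of constants to (B.5), integrate in time, and average over $G$. This yields $\int_0^Tg\le Cg(0)+C\int_0^T(\delta g+h)$. For small $\delta$, the term $\delta g$ can be absorbed on the left. ∎

### B.2 Finite total motion

*Proof of Theorem 6.1(a).* Let $G$ consist of the tokens with $|\psi_{i\ell}(0)|\le\delta$ for all $\ell$. Since $\frac1n\sum_i|\psi_i(0)|\le C\rho$, the other tokens make up a fraction at most $C\rho/\delta$. This is at most $\delta$ for small $\rho_0$.

Consider any interval $[0,T]$ on which $W_1(\mu(t),\mu_*)\le\delta^2$. By (B.3),
$$\dot\psi_{i\ell}=-2\lambda\sin\psi_{i\ell}+O(\delta^2).$$
This field points inward at $\pm\delta$, so the tokens of $G$ keep $|\psi_{i\ell}|\le\delta$.

The velocity $u=\dot\theta$ solves the variational equation, and it satisfies the constraint by (B.2). Also $g(0)\le C\rho$ by (B.3). With $\Lambda=\int_0^T(g+h)$, Lemma B.1 gives
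$$\Lambda\le C\rho+C\int_0^Th. \tag{B.6}$$

Next we bound the motion of an arbitrary token. Fix $i$ and $\ell$, and abbreviate $x=u_{i\ell}$ and $\psi=\psi_{i\ell}$. We have $x=-b\sin\psi+O(\delta^2)$ and $\dot\psi=(\kappa+1)x$, so
$$\frac d{dt}\cos\psi=(\kappa+1)|x|\big(|\sin\psi|+O(\delta^2)\big).$$
Consider the bounded, absolutely continuous function $V=(|x|-2b)\cos\psi$. By (B.4) and $(\kappa+1)b=2\lambda$, almost everywhere
$$\dot V=-2\lambda|x|\big(\cos^2\psi+2|\sin\psi|-\sin^2\psi\big)+O(\delta^2|u_i|+g+h).$$
The expression in parentheses is at least $1$. Summing over $\ell$ and integrating gives, for every token,
$$\int_0^T|u_i|\le C(1+\Lambda).$$

Therefore $\int_0^Th\le C(\rho/\delta)(1+\Lambda)$. For small $\rho_0$, (B.6) now gives $\Lambda\le C_\delta\rho$, independently of $T$. In particular,
$$W_1(\mu(T),\mu_*)\le\rho+2\Lambda\le\delta^2/2 .$$
By continuity, these estimates hold for all $T$. The trajectory has finite length, so it converges, and its limit is an equilibrium. ∎

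### B.3 The limiting equilibrium

*Proof of Theorem 6.1(b) and (c).* At $\theta^\infty$ we have $W_1(\mu,\mu_*)\le C_\delta\rho$. All velocities vanish there, so (B.3) places every $\psi_{i\ell}$ within $C_\delta\rho\le\delta$ of $0$ or of $\pi$. Redefine $G$ as the set of tokens with all coordinates near $0$. It contains the previous set $G$.

Differentiating (B.2) at $\theta^\infty$ shows that the range of $DF$ lies in
$$\mathcal H=\Big\{u:\sum_iZ_iu_i=0\Big\}.$$
Thus $\mathcal H$ is an invariant complement to the global rotations, and Lemma B.1 applies to the linearized flow on it.

Suppose first that $G$ contains all tokens. The lemma shows that every linearized solution in $\mathcal H$ is integrable on $[0,\infty)$. So $\theta^\infty$ is stable, and the bound in (b) holds. If $\kappa=0$, the phases in each plane lie in an arc shorter than $\pi$. The largest would have negative velocity unless all were equal, so $\theta^\infty$ is consensus.

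Under the hypothesis of (c), we are in this case and no $\psi_{i\ell}$ ever leaves $[-\delta,\delta]$. This proves (c).

Suppose instead that some $\psi_{i_0\ell_0}$ is near $\pi$. For a linearized solution $u$, define
$$\tilde h=\frac1n\sum_{i\notin G}\sum_\ell\pm|u_{i\ell}|,$$
with the plus sign exactly when $\psi_{i\ell}$ is near $\pi$. There are at most $\delta n$ tokens in this sum, so (B.4) gives
$$\dot{\tilde h}\ge2\lambda h-C\delta(g+h).$$
Choose $u(0)\in\mathcal H$ by setting
$$u_i(0)=\Big(n\mathbf 1_{i=i_0}-\frac{nZ_{i_0}}{\sum_jZ_j}\Big)e_{\ell_0}.$$
The subtracted constant is at most $2$, so $g(0)\le2$ and $\tilde h(0)\ge1-2\delta$. For small $\delta$, integration and Lemma B.1 give
$$h(t)\ge\tilde h(t)\ge\tfrac12+\lambda\int_0^th .$$
Hence $h(t)\ge\frac12e^{\lambda t}$, and $DF(\theta^\infty)$ has an eigenvalue with positive real part.

We now use a standard consequence of the center-stable manifold theorem [17, Theorem 2]. For a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set. The fixed points need not be isolated. Applying this to the time-one map of (3.1) excludes the second case for almost every initial condition. ∎

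## Appendix C. Proof of the phase diagram

Now write $\lambda=\lambda_k$. We lift phases to $\mathbb R^r$ and use the norm $\|u\|=\max_i|u_i|$. Each $F_i$ is a ratio of averages of smooth functions, with denominator bounded below. Hence $DF$ and $D^2F$ are bounded in this norm, uniformly in $n$. The symbols $O_P$ and $o_P$ denote bounds in probability, with random factors that do not depend on time.

### C.1 Sampling estimates

Let the $\vartheta_i$ be independent and uniform on $\mathbb T^r$. In this appendix $z_i=(\vartheta_i,\vartheta_i+\alpha_i)$, and $\sigma_n$ is the empirical measure of these points. For a vector field $\xi$ on $\mathbb T^{2r}$, let $\mathsf S\xi=(\xi(z_i))_i$. By the Möbius formula in Appendix A.2, we may realize the input (3.3) as
$$\theta(0)=\vartheta+\mathsf SX^0_{\varepsilon\mathbf 1}.$$

Put $\Delta(p,q)=\int e^{\mathrm i(p\cdot\theta+q\cdot\phi)}\,d(\sigma_n-\sigma)$. If $p+q\ne0$, then $\mathbb E|\Delta(p,q)|^2=1/n$. If $q=-p\neq0$, then $\Delta(p,q)=S_n(q)$. By (3.2),
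$$\sup_q\mathbb E|\Delta(p,q)|=O(n^{-1/2})\quad\text{for each fixed }p. \tag{C.1}$$
In particular, $W_1(\sigma_n,\sigma)=o_P(1)$. If $\Xi(z,z')$ is smooth and is a trigonometric polynomial in $\theta'$, then Fourier expansion and (C.1) give
$$\sup_z\Big|\int\Xi(z,z')\,d(\sigma_n-\sigma)(z')\Big|=O_P(n^{-1/2}). \tag{C.2}$$

The error made by moving the sample along a connecting orbit is
$$\mathcal R^\kappa(\zeta)=F(\vartheta+\mathsf SX^\kappa_\zeta)-\mathsf Sv_\zeta,\qquad v_\zeta:=v[\mu^\kappa_\zeta]\circ\Phi^\kappa_\zeta .$$
Note that $\mathcal R^\kappa(0)=F(\vartheta)$.

**Lemma C.1.** For fixed $\kappa\ge0$ and $\nu\ge2$, uniformly for $\zeta$ in a compact subset of the polydisc,
$$\|\mathcal R^\kappa(\zeta)-\mathcal R^\kappa(0)\|\le O_P(n^{-1/2})|\zeta|+o_P(1)|\zeta|^\nu .$$

*Proof.* For $g=f$ and $g=w$, set
$$P_g(\zeta,z)=\int g(\Phi_\zeta^\kappa z'-\Phi^\kappa_\zeta z)\,d(\sigma_n-\sigma)(z').$$
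By (5.1), $\mathcal R^\kappa=\mathsf S\big[(P_f-v_\zeta P_w)/(1+P_w)\big]$. Here $1+P_w\ge\min w$, the $P_g$ are bounded, and $v_\zeta=O(|\zeta|)$.

Expand the integrand of $P_g$ in $(\zeta,\bar\zeta)$ through order $\nu-1$. The Taylor coefficients of $X^\kappa_\zeta$ are trigonometric polynomials, and $g$ has degree at most one in $\theta$. So (C.2) applies to each Taylor coefficient of $P_g$, including the constant term. The remainder contributes at most $C|\zeta|^\nu W_1(\sigma_n,\sigma)$. Substituting these bounds into the quotient proves the lemma. ∎

### C.2 Linearization at the uniform sample

Let $\mathcal V$ be the real Banach space of fields
$$\xi_\ell=\operatorname{Im}\sum_q\xi_{\ell q}\overline{\chi_{\ell q}},\qquad \|\xi\|_{\mathcal V}=\sum_{\ell,q}2^{|q|}|\xi_{\ell q}| .$$
Let $\mathcal L$ multiply the coefficient $\xi_{\ell q}$ by
$$\lambda_{\ell q}=\tfrac12(1+q_\ell)B_q=\lambda_{q_\ell}\prod_{\ell'\ne\ell}b_{q_{\ell'}} .$$
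These numbers equal $\lambda$ when $q=ke_\ell$. By Proposition 4.1 and the decay of $B_q$, all the others are at most some $\lambda'\in(0,\lambda)$.

**Lemma C.2.** Put $\mathsf A=DF(\vartheta)$. Then
$$F(\vartheta)=\mathsf SN[\sigma_n]+O_P(n^{-1}),\qquad \|\mathsf A\mathsf S-\mathsf S\mathcal L\|=O_P(n^{-1/2}),\qquad \|e^{t\mathsf A}\|\le Ce^{(\lambda+O_P(n^{-1/2}))t}.$$
The middle norm is that of an operator defined on $\mathcal V$.

*Proof.* By (C.2), $N[\sigma_n]$ and $Z[\sigma_n]-1$ are $O_P(n^{-1/2})$ in $C^1$. This gives the first claim. With (B.1), it also gives
$$\mathsf A=\mathsf S\mathsf P+O_P(n^{-1/2}),\qquad (\mathsf Pu)(z)=\frac1n\sum_j\mathcal Df(z_j-z)u_j .$$
By (A.5),
$$(\mathsf Pu)_{\ell q}=\frac{\mathrm iB_q}{n}\sum_j\chi_{\ell q}(z_j)\,(e_\ell+q)\cdot u_j .$$
So $\mathsf P$ maps into $\mathcal V$ with norm at most $C$, while $\|\mathsf S\|\le1$. Moreover,
$$(\mathsf P\mathsf S\xi)_{\ell q}=\frac{B_q}2\sum_{\ell',q'}(\delta_{\ell\ell'}+q_{\ell'})\int\chi_{\ell q}\big(\xi_{\ell'q'}\overline{\chi_{\ell'q'}}-\overline{\xi_{\ell'q'}}\chi_{\ell'q'}\big)\,d\sigma_n .$$
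Replacing $\sigma_n$ by $\sigma$ here gives $\mathcal L\xi$. Hence
$$\|\mathsf P\mathsf S-\mathcal L\|\le\sum_{\ell,\ell',q,q',\pm}2^{|q|-|q'|}(1+|q|)B_q\,|\Delta(e_\ell\pm e_{\ell'},q\pm q')| .$$
The right side has expectation $O(n^{-1/2})$ by (C.1), which proves the second claim.

For the third, use $\|e^{t\mathcal L}\|\le e^{\lambda t}$ and
$$e^{t\mathsf S\mathsf P}=I+\mathsf S\int_0^te^{s\mathsf P\mathsf S}\,ds\;\mathsf P .$$
A perturbation of norm $\gamma$ changes a semigroup bound $Ce^{\lambda t}$ into at most $Ce^{(\lambda+C\gamma)t}$. Apply this first to $\mathsf P\mathsf S$ and then to $\mathsf A$. ∎

### C.3 Escape along the connecting orbit

When $k=0$ we have $a=\frac12$. Passing to subsequences, it therefore suffices to treat three cases:

- **(A)** $n^a\varepsilon\to\infty$.
- **(B)** $k\ge1$ and $n^a\varepsilon\to0$.
- **(C)** $k=0$ and $\varepsilon=O(n^{-1/2})$.

Put $M_\ell=\Delta(e_\ell,ke_\ell)$. The angles $(k+1)\vartheta_{i\ell}+k\alpha_{i\ell}$ are independent and uniform, so $\sqrt n\,M_\ell$ converges in law to a standard complex Gaussian.

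Let $\eta(t)$ and $\zeta(t)$ solve (5.2) with $\kappa=0$ and $\kappa=k$ respectively. They track the bias and the fastest fluctuation. In cases (A) and (B), take $\eta(0)=\varepsilon\mathbf 1$ and $\zeta(0)=M$. In case (C), take $\eta=0$ and $\zeta(0)=M+\varepsilon\mathbf 1$. Define the deterministic scales
$$\eta_*(t)=\eta_1(0)e^{\lambda_0t},\qquad \zeta_*(t)=n^{-1/2}e^{\lambda t},\qquad \xi_*(t)=n^{-1/2}e^{\lambda't}.$$
Then $|\eta|\le r\eta_*$ and $|\zeta|\le O_P(1)\zeta_*$.

Fix $R\ge1$. Define $T$ by $\eta_*(T)=R$ in case (A), and by $\zeta_*(T)=R$ otherwise. In case (A), $\zeta_*(T)=(R/(n^a\varepsilon))^{1/(2a)}\to0$. In case (B), $\eta_*(T)=R^{2a}n^a\varepsilon\to0$. Thus in every case
$$\eta_*(T)+\zeta_*(T)=O(1),\qquad \eta_*(T)\zeta_*(T)\to0,\qquad \xi_*(T)\to0,\qquad T=O(\log n). \tag{C.3}$$
Along (5.2), the quantity $|\zeta_\ell|^2/(1-|\zeta_\ell|^2)$ is multiplied by exactly $e^{2\lambda_\kappa t}$. So, with probability arbitrarily close to one, both paths stay in a fixed compact subset of the polydisc up to time $T$.

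**Proposition C.3 (Shadowing).** For each fixed $R$,
$$\sup_{t\le T}\big\|\theta(t)-\vartheta-\mathsf SX^0_{\eta(t)}-\mathsf SX^k_{\zeta(t)}\big\|=o_P(1).$$

*Proof.* We first add the linear response of the slower modes. By (A.4) and (C.1), $\|N[\sigma_n]\|_{\mathcal V}=O_P(n^{-1/2})$. Let $\xi(t)\in\mathcal V$ solve
$$\dot\xi=\mathcal L\xi+N[\sigma_n],\qquad \xi_{\ell,ke_\ell}(0)=-\frac{2M_\ell}{k+1},$$
with all other initial coefficients zero. The coefficients $\xi_{\ell,ke_\ell}$ stay constant, because $2\lambda=(k+1)b_k$. Hence $\|\xi(t)\|_{\mathcal V}\le O_P(1)\xi_*(t)$. Set
$$\tilde\theta=\vartheta+\mathsf S\big(X^0_\eta+X^k_\zeta+\xi\big).$$

*Initial error.* We have $(X^\kappa_\zeta)_\ell=\frac2{\kappa+1}\operatorname{Im}(\zeta_\ell e^{-\mathrm i\psi_\ell})+O(|\zeta|^2)$. The linear terms in $\theta(0)-\tilde\theta(0)$ therefore cancel in all three cases, and
$$\|\theta(0)-\tilde\theta(0)\|=O_P(n^{-1}). \tag{C.4}$$

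*Residual.* The bound on $D^2F$ gives
$$F(\tilde\theta)=F(\vartheta+\mathsf SX^0_\eta)+F(\vartheta+\mathsf SX^k_\zeta)-F(\vartheta)+\mathsf A\mathsf S\xi+\mathcal Q,$$
where $\|\mathcal Q\|\le C|\eta||\zeta|+C(|\eta|+|\zeta|+\|\xi\|_{\mathcal V})\|\xi\|_{\mathcal V}$. By Proposition 5.1, the residual $\mathcal E=F(\tilde\theta)-\dot{\tilde\theta}$ is
$$\mathcal E=[\mathcal R^0(\eta)-\mathcal R^0(0)]+[\mathcal R^k(\zeta)-\mathcal R^k(0)]+[F(\vartheta)-\mathsf SN[\sigma_n]]+(\mathsf A\mathsf S-\mathsf S\mathcal L)\xi+\mathcal Q .$$
Choose an integer $\nu>\lambda/\lambda_0$. Since $n^{-1/2}\le\xi_*\le\zeta_*$, Lemmas C.1 and C.2 give
$$\|\mathcal E\|\le O_P(1)\,\zeta_*(\xi_*+\eta_*)+o_P(1)\,(\eta_*^\nu+\zeta_*^\nu).$$
Each nonzero term on the right grows exponentially at a rate strictly greater than $\lambda$. Its integral against $e^{\lambda(T-t)}$ is thus bounded by a constant times its value at $T$. By (C.3),
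$$\int_0^Te^{\lambda(T-t)}\|\mathcal E(t)\|\,dt=o_P(1). \tag{C.5}$$

*Comparison.* The difference $u=\theta-\tilde\theta$ satisfies
$$\dot u=\mathsf Au+\mathcal E+O\big((\|\tilde\theta-\vartheta\|+\|u\|)\|u\|\big).$$
Since $T=O(\log n)$, Lemma C.2 gives $\|e^{t\mathsf A}\|\le Ce^{\lambda t}$ on $[0,T]$ with high probability. Put $Y(t)=e^{\lambda(T-t)}\|u(t)\|$. Combine variation of constants with (C.4), (C.5) and $e^{\lambda T}=O(\sqrt n)$. As long as $Y\le1$, we get
$$Y(t)\le o_P(1)+C\int_0^t\big(\|\tilde\theta(s)-\vartheta\|+e^{-\lambda(T-s)}\big)Y(s)\,ds .$$
By (C.3), the coefficient of $Y$ has integral $O_P(1)$ over $[0,T]$. Grönwall's inequality and continuity give $\sup_{t\le T}Y=o_P(1)$. Since $\|u\|\le Y$ and $\xi_*(T)\to0$, the proposition follows. ∎

### C.4 Passage to infinite depth

*Proof of Theorem 4.2.* Let $(\kappa,\zeta^\circ)$ be $(0,\eta(T))$ in case (A), and $(k,\zeta(T))$ in cases (B) and (C). The other parameter is $o_P(1)$, so Proposition C.3 gives
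$$\theta(T)=\vartheta+\mathsf SX^\kappa_{\zeta^\circ}+o_P(1). \tag{C.6}$$
The phase $c^\circ=\arg\zeta^\circ$ does not depend on $R$.

The ratio $|\zeta_\ell^\circ|^2/(1-|\zeta^\circ_\ell|^2)$ is at least $R^2$ in case (A), and at least $R^2n|\zeta_\ell(0)|^2$ otherwise. By the Gaussian limit of $\sqrt nM_\ell$, the variable $n|\zeta_\ell(0)|^2$ is bounded away from zero in probability. Hence $|\zeta^\circ_\ell|\to1$ in probability when $n\to\infty$ and then $R\to\infty$.

For fixed $R$, the map $\Phi^\kappa_{\zeta^\circ}$ has Lipschitz constant $O_P(1)$. So (C.6) gives $W_1(\mu(T),\mu^\kappa_{\zeta^\circ})=o_P(1)$. By Proposition 5.1,
$$\rho:=W_1(\mu(T),\mu^{\kappa,c^\circ})\to0$$
in the same iterated limit.

The time $T$ is deterministic and the flow is a diffeomorphism, so $\theta(T)$ has a density. On the event $\rho\le\rho_0$, parts (a) and (b) of Theorem 6.1 therefore apply almost surely from time $T$. In cases (A) and (C), the limit is consensus. The event of convergence to consensus does not depend on $R$, so this proves (i).

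In case (B), the limit is stable and its empirical measure is within $C\rho$ of $\mu^{k,c^\circ}$. Under that law, $\theta=c^\circ-k\phi$ is uniform. This gives the uniform limiting law and excludes consensus. Also, every $\theta_i^\infty$ is within $C\rho$ of $\Gamma_i(c^\circ)$.

By the Glivenko–Cantelli theorem, the angles $(k+1)\vartheta_{i\ell}+k\alpha_{i\ell}$ equidistribute uniformly over arcs. In particular, few of them lie in a short arc around the random point $c_\ell^\circ+\pi$. So (5.3) and (C.6) give
$$\frac1n\sum_i\operatorname{dist}\big(\theta_i(T),Q_i^{c^\circ}\vartheta_i\big)\to0$$
in the iterated limit. By Theorem 6.1(a), the average motion after time $T=t_n+\lambda^{-1}\log R$ is at most $C\rho$. Letting $R\to\infty$ proves (4.1) and the second limit in (iii), with $(\vartheta,c^\circ)$ in place of $(\theta(0),c)$.

To make the replacement, note that $\|\theta(0)-\vartheta\|=O(\varepsilon)\to0$. The sum defining $c_\ell$, divided by $n$, differs from $M_\ell$ by a variable with mean $\varepsilon^{k+1}S_n(ke_\ell)$ and variance $O(\varepsilon^2/n)$. This difference is $o_P(n^{-1/2})$, so $c-c^\circ\to0$ in probability. By the same equidistribution over arcs, the two roundings differ by $o_P(1)$ on average.

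Finally, $\eta(t)$ and $\zeta(t)$ are $o_P(1)$ uniformly for $t\le t_n-s_n$. Proposition C.3 with $R=1$ then gives the first limit in (iii). ∎

*Proof of Corollary 6.2.* The configuration $(Q_i^0\vartheta_i)_i$ is uniform on $\prod_i\Gamma_i(0)$, a set of $(k+1)^{rn}$ points. Its empirical measure is the image of $\sigma_n$ under the limiting map in (5.3). That map is continuous $\sigma$-almost everywhere, so the image tends to $\mu^{k,0}$ in probability.

By Theorem 6.1(c), a fraction $1-o(1)$ of these configurations therefore lie within $o(1)$ of a stable equilibrium, uniformly over the tokens. Two such equilibria can differ by a global rotation only if the grid configurations differ by a common shift in $\frac{2\pi}{k+1}\mathbb Z^r$. There are $(k+1)^r$ such shifts, which gives the count. ∎
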